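# On Online Hierarchical Clustering for k-Median, k-Means and All Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points of a metric space arrive one at a time, and we must maintain a clustering for every number of clusters. The clusterings have to be nested, and clusters may be merged but never split. Constant competitive ratios in this model were known for objectives that measure a maximum distance.

We give a deterministic algorithm whose clustering with $O(k\log^2 n)$ clusters is within a constant factor of the best $k$-clustering. This holds at all times, for all $k$, and simultaneously for $k$-median, $k$-means and every monotone symmetric norm of the distances. A randomized variant has ratio $32+\varepsilon$ in every such norm for $k\ge\log n$. We also prove that an unbounded factor of extra clusters is necessary: for $k$-median or $k$-means on the line, no algorithm attains any finite ratio with $O(k)$ clusters.

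## 1 Introduction

A hierarchy of clusters lets its user choose the level of detail after the data has been processed. When the data keeps growing, the hierarchy should also be stable. For example, a service that groups its customers by server wants to add or remove a server by splitting or merging one group, and it does not want a new customer to break up the existing groups. Das and Kenyon-Mathieu [5] combined these two requirements in the online hierarchical model.

**Definition 1.** *An online hierarchical algorithm receives points one at a time. For every $K\ge1$ it maintains a partition $P_K$ of the points seen so far into at most $K$ clusters, each with a center, such that*

1. *$P_{K+1}$ is a refinement of $P_K$, and*
2. *two points that share a cluster of $P_K$ do so at all later times.*

Points may coincide and are counted with multiplicity. A center need not belong to its cluster. The cost of a clustering is a norm of the vector of distances from the points to their centers, and $\mathrm{OPT}_k$ is the least cost achievable with $k$ centers. The $\ell_\infty$, $\ell_1$ and $\ell_2$ norms give $k$-center, $k$-median and the square root of $k$-means. Here is what was known.

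**Theorem 1.** *For $k$-center and for the maximum diameter, the tree-doubling algorithm of Charikar, Chekuri, Feder and Motwani is online hierarchical, and its clustering $P_k$ is within a factor $8$ of optimal [3, 5].*

*For $k$-median and $k$-means, condition 1 alone can be met with $k$ clusters and a constant ratio [17, 14].*

*For $k$-median, condition 2 alone can be met with $O(k)$ clusters and a constant ratio [8].*

The last result, due to Fotakis, answered a question of Charikar and Panigrahy [4]. Das and Kenyon-Mathieu related tree-doubling to the offline algorithm of Dasgupta and Long [6], and extended it to the $k$-supplier problem, whose objective is again a maximum. For maximum objectives, the best offline ratios are now known [1], and there are dynamic data structures that may reassign points [18].

Does the model reach beyond maximum objectives? Heuristics that grow a cluster tree online, such as BIRCH [19], aim at sums of distances but have no worst-case guarantee. To our knowledge, the best bound that follows from earlier work comes from running Fotakis's algorithm for $k=2,4,16,256,\dots$ and taking common refinements. This uses $k^{4+o(1)}$ clusters and handles only $k$-median.

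The difficulty is that a fine cluster must be placed in the coarser clusterings when it is born, and every point that joins it later is bound by that choice. A maximum objective does not depend on how many points follow, but a sum does.

Our main result controls this number at every distance scale at once. Let $\Delta_{k,z}$ be the least $\delta$ such that all but at most $z$ of the current points can be covered by $k$ sets of diameter at most $\delta$. The algorithm is given an upper bound $n\ge2$ on the number of points. It needs no bound on the distances.

**Theorem 2. (Outliers)** *There is an absolute constant $C$ such that, for every $0<\varepsilon\le1$, a deterministic polynomial-time online hierarchical algorithm has the following guarantee. At all times, for all $k\ge1$, $z\ge0$ and $K\ge C\varepsilon^{-3}k\log^2n$, all but at most $(1+\varepsilon)z$ points are within distance $(216+\varepsilon)\Delta_{k,z}$ of their centers in $P_K$.*

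*With probability at least $1-1/n$, a randomized variant has the same guarantee with $16+\varepsilon$ in place of $216+\varepsilon$, for $K\ge C\varepsilon^{-3}\max(k,\log n)\log^2n$.*

Since the algorithm knows neither $k$ nor $z$, a single hierarchy serves all of the standard objectives.

**Theorem 3. (All norms)** *For the same ranges of $K$, and for all monotone symmetric norms simultaneously, the cost of $P_K$ is at most $(432+\varepsilon)\mathrm{OPT}_k$ in the deterministic case. In the randomized case it is at most $(32+\varepsilon)\mathrm{OPT}_k$ with probability at least $1-1/n$.*

Even with neither condition of Definition 1, the known solutions for all norms use $O(k\log n)$ centers [13, 9], and $\Omega(k\log(n/k))$ are necessary (Section 4). So imposing both conditions costs about one more logarithm at most.

Could $O(k)$ clusters suffice if we only care about $k$-median? Theorem 1 might suggest so, since each condition alone is compatible with a constant ratio. We show that together they are not.

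**Theorem 4. (Separation)** *For every integer $\beta\ge2$ there is a $k_0$ with $\log\log k_0=O(\beta\log\beta)$ such that the following holds for all $1\le p<\infty$ and all $\alpha<\infty$. No online hierarchical algorithm, even a randomized one with unbounded running time, ensures that the expected $\ell_p$ cost of $P_{\beta k}$ is at most $\alpha\,\mathrm{OPT}_k$ for all $k\le k_0$ and all inputs on the real line.*

Thus an algorithm that uses $k\beta(k)$ clusters, with $\beta$ nondecreasing, needs $\beta(k)=\Omega(\log\log k/\log\log\log k)$. This is true even if its ratio may depend on $k$. Among the $\ell_p$ objectives, only $p=\infty$ admits an algorithm with $O(k)$ clusters.

Our algorithm gives each cluster a capacity, which is reserved in its parent when the cluster is born. The main work is to show that reserved but unused capacity does not accumulate, although the number of distance scales is unbounded.

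Several ingredients are borrowed. We measure density by the mass of balls, as Mettu and Plaxton do [15], and sample centers in the spirit of Meyerson [16]. The majority ball of Section 2.1 comes from robust estimation [11] and serves a purpose similar to the robust centers of [7]. Capacity is managed by the buddy system [12]. Charging only the scales at which a set is spread out is familiar from compressed net-trees [10]. Clusterings are obtained by cutting a prefix of the edges of a tree, as in [6].

## 2 The Algorithm

Let
$$H=\lceil\log_2n\rceil,\qquad B=\lceil2400H/\varepsilon^2\rceil,\qquad m_g=B2^g .$$
A *step* handles one arriving point. It first updates a set of stations and then inserts the point into a forest. All quantities attached to a step are evaluated after its station update. "Within $r$" always means at distance at most $r$.

### 2.1 Placing the Stations

A *station* is located at an input point and has a *rank* in $\{1,\dots,H\}$. Informally, a station of rank $g$ stands for $m_g$ nearby points. Stations are never removed. The two variants of the algorithm differ only in how stations are created.

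**(Deterministic rule)** Do the following for each rank $g$ such that at least $m_g$ points have arrived. For a point $y$, let $T(y)$ be a set of $m_g$ points nearest to $y$, and let $r(y)$ be the largest distance from $y$ to a point of $T(y)$. While some point $y$ has no station of rank $g$ within $9r(y)$, create one. Place it at the point $c\in T(y)$ for which the smallest ball around $c$ containing more than half of $T(y)$ has the least radius.

The new station is within $r(y)$ of $y$, so the loop ends. We write $y_c,r_c,T_c$ for the values of $y,r(y),T(y)$ that caused station $c$ to be created.

**(Randomized rule)** Independently for each rank $g$, create a station of rank $g$ at the arriving point with probability $1/m_g$.

Let $D_h(y)$ be the current distance from $y$ to the nearest station of rank greater than $h$, or $\infty$ if there is none. It is nondecreasing in $h$ and nonincreasing in time.

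### 2.2 Growing the Forest

For $0<x<\infty$, let $\langle x\rangle$ be the least number $4^i$, with $i\in\mathbb Z$, that is at least $x$. Let $\langle0\rangle=0$ and $\langle\infty\rangle=\infty$.

**Nodes and channels.** Every node of the forest has a location, a rank and a *label*, all fixed at its creation. A node of rank $h$ has *size* $2^h$. An arriving point $x$ becomes a leaf of rank $0$ with label $\langle D_0(x)\rangle$.

Internal nodes are called *blocks*, and they are created by *channels*. A channel has a location $y$, a rank $g\ge1$ and a *floor* $\varphi\ge0$. Its current label is
$$\max(\varphi,\langle D_g(y)\rangle),$$
which is nonincreasing in time. A new block receives the location, rank and current label of its channel.

Each station comes with a *main* channel that has the same location and rank, and floor $0$. *Side* channels are created on demand by the next rule.

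**Choosing a channel.** A node with label $\infty$ remains a root forever. A new node $u$ with a finite label $\ell$ is sent at once to a channel. Let $c$ be a station of highest rank within $\ell$ of $u$, and let $g$ be its rank. By the definition of labels, $g$ exceeds the rank of $u$.

- **Case 1:** Some station of rank at least $g$ is at a distance in $(\ell/2,3\ell/2]$ from $c$. Use a side channel of rank $g$ and floor $4\ell$ within $\ell/2$ of $c$. If there is none, create one at $c$.
- **Case 2:** Otherwise, use the main channel of a station $c'$ of highest rank within $\ell/2$ of $c$.

**Choosing a parent.** A channel of rank $g$ keeps the free space of its blocks as *pieces*. Each piece belongs to one block, and the sizes of the pieces are distinct powers of two smaller than $2^g$.

To place a node $u$ of size $2^h$, take the smallest piece of size $2^j\ge2^h$. If there is none, create a new block and treat it as a piece with $j=g$. Make $u$ a child of the block owning this piece, and replace the piece by pieces of sizes $2^h,\dots,2^{j-1}$ (none if $j=h$). If a block was created, it is sent to a channel in turn.

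The sizes of the pieces remain distinct, which gives the first property.

**Property 1. (Capacity)** The children of a block have total size at most the size of the block. The total free space of a channel of rank $g$ is less than $2^g$.

**Property 2. (Growth)** Suppose a node $u$ with label $\ell$ is sent to a channel. The channel is within $3\ell/2$ of $u$, and its rank is at least that of every station within $\ell$ of $u$. Both the channel and the parent of $u$ have label at least $4\ell$.

*Proof.* Only the claim about labels needs an argument. In Case 1 the floor is $4\ell$. In Case 2, suppose a station of higher rank than $c'$ is within $\ell$ of $c'$. It is then within $3\ell/2$ of $c$. Since Case 1 does not apply, it is within $\ell/2$ of $c$, contrary to the choice of $c'$. So the label of the channel exceeds $\ell$, and hence is at least $4\ell$. Every block has a label at least the current label of its channel. □

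### 2.3 Obtaining the Clusterings

List the nodes of each rank by decreasing label, with older nodes first in case of ties. Then order all nodes by their position in these lists, breaking ties by rank. At level $K$, the first $K-1$ nodes are *open* and the others are *closed*.

We count a node among its own ancestors. In $P_K$, the points with the same lowest open ancestor form a cluster, centered at the location of that ancestor. The points with no open ancestor form one more cluster, centered at the first input point.

**Lemma 1.** *The algorithm is online hierarchical.*

*Proof.* Opening one more node can only refine the partition, which gives condition 1. The ancestors of a point never change after its own step. The lists only receive insertions, so the number of nodes that precede a given node in the overall order never decreases. Hence a node that is closed at level $K$ stays closed. Two points with the same lowest open ancestor, or with none, therefore stay together. □

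A step creates at most $H+1$ nodes, and the running time is polynomial. Each point has at most $H+2$ different centers over all times and all levels.

## 3 Proof of the Outliers Theorem

Fix a time, and consider only the steps up to that time. A *benchmark* consists of at most $k$ disjoint nonempty sets $Q_i$ of diameter at most $\delta$, where $\delta>0$, that contain all points except at most $z$ *outliers*. For $0\le h\le H$ put
$$z_h=z+100\,k\,m_{h+1}=z+200\,kB2^h .$$
Given $\sigma\ge1$, call a point or station *$h$-remote* if it has $D_h>\sigma\delta$ in the step in which it appears.

**Definition 2.** *The stations are $\sigma$-good for the benchmark if the following hold.*

- *(a) For $0\le h\le H$, at most $z_h$ points are $h$-remote.*
- *(b) For $1\le g\le h\le H$, at most $11(k+z_h/m_g)$ stations of rank $g$ are $h$-remote.*
- *(c) For $1\le g\le H$, the stations of rank $g$ can be partitioned into at most $11(k+z/m_g)$ sets of diameter at most $\sigma\delta$.*

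We first show that both rules produce good stations. The rest of the analysis is common to the two variants.

### 3.1 The Deterministic Stations

**Lemma 2.** *Let $F$ be a set of stations of rank $g$. Let $Q_1,\dots,Q_j$, with $j\ge0$, be disjoint sets of diameter at most $\delta$, and let $q_i\in Q_i$. Suppose every station of $F$ is farther than $9\delta$ from every $q_i$. If $Z$ contains all points of $\bigcup_{c\in F}T_c$ outside $\bigcup_iQ_i$, then $|F|\le j+2|Z|/m_g$.*

*Proof.* List the sets $T_c$, for $c\in F$, in order of creation, followed by the sets $Q_i$. Each listed set $E$ lies within a radius $r_E$ of a base point $y_E$. We use $(y_c,r_c)$ for $T_c$ and $(q_i,\delta)$ for $Q_i$. By the deterministic rule and the hypothesis,
$$d(c,y_E)>9r_E\quad\text{whenever $E$ is listed after $T_c$.}\tag{1}$$

We arrange the listed sets in a forest. Given $E$, form the intersection graph of the sets listed after $E$, and take those components whose union meets $E$. The *children* of $E$ are the first-listed members of these components. Let $U_E$ be the union of $E$ and these components. Then $U_E$ is the union of $E$ and the sets $U_{E'}$ over its children $E'$. The sets $Q_i$ are leaves.

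We claim that $U_E$ lies within $3r_E$ of $y_E$, and argue from the end of the list. The claim is clear for leaves. Let $E'$ be a child of $T_c$. Since $U_{E'}$ meets $T_c$, we have $d(c,y_{E'})\le2r_c+3r_{E'}$. By (1), $6r_{E'}<2r_c$. So $U_{E'}$ lies within $r_c+6r_{E'}\le3r_c$ of $y_c$, which proves the claim.

Next, $U_{E'}$ contains at most half of $T_c$. Otherwise some point of $T_c$ has more than half of $T_c$ within $6r_{E'}$ of it. By the choice of $c$, the same is true of $c$. The two majorities intersect, so $c$ is within $6r_{E'}$ of a point of $U_{E'}$. Then $d(c,y_{E'})\le9r_{E'}$, contrary to (1).

Call a point of $T_c$ *private* to $c$ if it belongs to no later set in the list. Private points lie in $Z$, and each is private to only one station. Let $f_0$, $f_1$ and $f_2$ count the sets $T_c$ with no child, one child, and at least two children. A set of the first kind has $m_g$ private points, and one of the second kind has at least $m_g/2$. Hence $2f_0+f_1\le2|Z|/m_g$. Finally, $f_2$ is at most the number of leaves, which is $f_0+j$. □

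**Lemma 3.** *Under the deterministic rule, the stations are $(27/2)$-good for every benchmark.*

*Proof.* Fix a rank $g$ and points $q_i\in Q_i$. Call a station $c$ *wide* if $r_c>9\delta/4$.

Suppose stations $c$ and $c'$ of rank $g$ are both within $9\delta$ of the same $q_i$, and $c'$ is the later one. Then $9r_{c'}<d(c,y_{c'})\le18\delta+r_{c'}$, so $c'$ is not wide. Thus at most $k$ wide stations of rank $g$ are within $9\delta$ of some $q_i$. Applying Lemma 2 to the others, there are at most $2k+2z/m_g$ wide stations of rank $g$.

Let $Z_h$ consist of the outliers and the first $m_{h+1}$ points of each $Q_i$, so that $|Z_h|\le z_h$. For $h=H$ this includes every point. When a point $x\notin Z_h$ arrives, it has at least $m_{h+1}$ points within $\delta$. From that step on, $D_h(x)\le9\delta$. This proves (a).

If $c$ is not wide and $T_c$ contains a point outside $Z_h$, then $D_h(c)\le2r_c+9\delta\le27\delta/2$ in the step that creates $c$. So an $h$-remote station is wide or has $T_c\subseteq Z_h$. By Lemma 2 with $j=0$, at most $2z_h/m_g$ stations of rank $g$ are of the second kind. This proves (b).

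For each $i$, the stations that are not wide and whose set $T_c$ meets $Q_i$ form a set of diameter at most $10\delta$. Every other station is wide or has only outliers in $T_c$. There are at most $2k+4z/m_g$ such stations of rank $g$, and we take them as singletons. This proves (c). □

### 3.2 The Randomized Stations

**Lemma 4.** *Fix the sets $Q_i$, and suppose $k\ge H$. Under the randomized rule, with probability at least $1-(H+2)^2n^{-10}$, the stations are $1$-good for every $\delta>0$ that bounds the diameters of these sets.*

*Proof.* We use two Chernoff bounds for a sum $X$ of independent $0/1$ variables with mean $\mu$:
$$\Pr[X\le\mu/2]\le e^{-\mu/8},\qquad \Pr[X\ge s]\le2^{-s}\ \text{ for } s\ge6\mu .$$

For $h<H$, let $Z_h$ consist of the outliers and those points of each $Q_i$ that arrive before any point of $Q_i$ receives a station of rank $h+1$. Let $Z_H$ contain all points, and note that $|Z_H|\le n\le z_H$. Every $h$-remote point is in $Z_h$, and every $h$-remote station is created at a point of $Z_h$.

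For $h<H$, reveal the coins of rank $h+1$ in $Q_1,Q_2,\dots$ in order of arrival, moving to the next set after each success. If $|Z_h|>z_h$, then the first $100km_{h+1}$ coins contain at most $k$ successes. This has probability at most $e^{-100k/8}\le2^{-10k}$.

The coins of a rank $g\le h$ are independent of $Z_h$. So $Z_h$ receives at most $6|Z_h|/m_g+10k$ stations of rank $g$, except with probability $2^{-10k}$. Likewise, the outliers receive at most $6z/m_g+10k$ stations of rank $g$, except with probability $2^{-10k}$.

These bounds give (a) and (b). For (c), use the sets $Q_i$ and singletons. We have excluded at most $(H+2)^2$ events, each of probability at most $2^{-10k}\le n^{-10}$. □

### 3.3 Counting the Channels

The next lemma is the reason that the number of distance scales does not enter our bounds. For a finite set $Y$, let $\theta(r)$ be the least number of parts in a partition of $Y$ into sets of diameter at most $r$.

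**Lemma 5.** *For each $\ell=\ell_0,4\ell_0,16\ell_0,\dots$, let $Y_\ell\subseteq Y$ have pairwise distances greater than $\ell/2$. Suppose every element of $Y_\ell$ has an element of $Y$ at a distance in $(\ell/2,3\ell/2]$. Then $\sum_\ell|Y_\ell|\le4\theta(\ell_0/2)\le4|Y|$.*

*Proof.* Take an optimal partition for diameter $\ell/2$. Join two distinct parts if they contain elements within $3\ell/2$ of each other. The elements of $Y_\ell$ lie in distinct parts, and none of these parts is isolated.

A minimal edge cover of the non-isolated parts is a disjoint union of stars, each with at least two parts. Merging a star gives a set of diameter at most $3(\ell/2)+2(3\ell/2)\le8\ell$. Therefore
$$|Y_\ell|\le2\bigl(\theta(\ell/2)-\theta(8\ell)\bigr).$$
The sum telescopes to at most $2\theta(\ell_0/2)+2\theta(2\ell_0)$. □

From now on, assume that the stations are $\sigma$-good, and let
$$R=\langle2(1+\varepsilon)\sigma\delta\rangle<8(1+\varepsilon)\sigma\delta .$$
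Fix $h\in\{0,\dots,H\}$ and a parameter $a\in[\sigma\delta,(1+\varepsilon)\sigma\delta]$. Note that $a\le R/2$.

A channel at $y$ with current label $\ell$ is *settled* in a step if
$$\ell\le R\qquad\text{and}\qquad D_h(y)\le a+\ell/2 .\tag{2}$$
A node is settled if its location and label satisfy (2) in the step that creates it. In particular, a block is settled exactly when its channel is settled in that step. A leaf that is not $h$-remote is settled.

For $1\le g\le h$, let $\mathcal C_g$ be the set of channels of rank $g$ that are unsettled in some step for some $a$ in the above range.

**Lemma 6.** $\sum_{g=1}^h2^g|\mathcal C_g|\le200Hz_h/B$.

*Proof.* Let $M_g=11(kH+2z_h/m_g)$. Summing (b) over the ranks, at most $M_g$ stations with rank in $[g,h]$ are $h$-remote. Summing (c), the stations of rank at least $g$ can be partitioned into at most $M_g$ sets of diameter at most $R/2$.

Consider a channel of $\mathcal C_g$ at $y$ with floor $\varphi\le R$, in a step in which it is unsettled. We claim that
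$$D_h(y)>\sigma\delta+\varphi/2 .\tag{3}$$
If its label is at most $R$, this follows from the failure of (2). If its label exceeds $R$, then $D_h(y)\ge D_g(y)>R\ge\sigma\delta+\varphi/2$. Since $D_h$ is nonincreasing in time, (3) also holds in all earlier steps. We now count three kinds of channels in $\mathcal C_g$.

*Main channels.* By (3) their stations are $h$-remote, so there are at most $M_g$ of them.

*Side channels with floor $4\ell\le R$.* Such a channel was created at a station $c$ of rank $g$. At that time a second station of rank at least $g$ was at a distance in $(\ell/2,3\ell/2]$ from $c$. By (3), $D_h(c)>\sigma\delta+2\ell$ in that step. So both stations are $h$-remote, and in particular have rank at most $h$. By construction, side channels of rank $g$ and floor $4\ell$ are more than $\ell/2$ apart. Lemma 5, applied to the $h$-remote stations with rank in $[g,h]$, bounds the number of these channels by $4M_g$.

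*Side channels with floor $4\ell>R$.* Here $\ell\ge R$. Apply Lemma 5 with $\ell_0=R$ to all stations of rank at least $g$. It bounds the number of these channels by $4\theta(R/2)\le4M_g$.

Thus $|\mathcal C_g|\le9M_g$. Using $k2^h\le z_h/(200B)$, we obtain
$$\sum_{g=1}^h2^g|\mathcal C_g|\le198H\bigl(k2^h+z_h/B\bigr)\le200Hz_h/B .\qquad\square$$

### 3.4 Bounding the Long Nodes

Call a node *long* if its label exceeds $R$. Every root is long, and every long node is unsettled.

**Lemma 7.** *If a settled node is sent to a channel of rank at most $h$, then that channel is settled in the same step.*

*Proof.* Let the node $u$ have label $\ell$, and let the channel have location $y$ and rank $g\le h$. By Property 2, no station of rank greater than $h$ is within $\ell$ of $u$. So $\ell<D_h(u)\le a+\ell/2$, which gives $\ell<2a\le R$. Since $\ell$ is zero or a power of four, $4\ell\le R$.

By Property 2 again,
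$$D_h(y)\le D_h(u)+3\ell/2\le a+2\ell ,$$
and the label of the channel is at least $4\ell$. This is the second condition in (2). For the first, the floor of the channel is at most $4\ell\le R$, and $D_g(y)\le D_h(y)\le a+2\ell\le R$. □

**Lemma 8.** *A set of long nodes of rank at most $h$, none of which is an ancestor of another, has total size at most $(1+\varepsilon)z_h$.*

*Proof.* Let $U$ be the set of unsettled nodes of rank at most $h$. Let $\Phi$ be the total size of the nodes of $U$ that have no parent in $U$. Each of the given long nodes has such a node as an ancestor, so by Property 1 their total size is at most $\Phi$.

Define the *deficit* of $v\in U$ as its size minus the total size of its children in $U$. Then $\Phi$ is the sum of the deficits. By (a), the leaves contribute at most $z_h$.

Consider a channel of rank $g\le h$. Call a maximal interval of steps in which it is unsettled a *period*. Every unsettled block of the channel is created in a period. By Lemma 7, all nodes sent to the channel during a period belong to $U$. So the blocks created in one period have total deficit at most the free space of the channel at the end of that period. This is less than $2^g$. Hence
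$$\Phi\le z_h+\sum_{g=1}^h\ \sum_{\chi\in\mathcal C_g}2^g\cdot(\text{number of periods of }\chi).\tag{4}$$

Now choose $a$ uniformly at random from its range, which has length $\varepsilon\sigma\delta$. The run of the algorithm does not depend on $a$.

A settled channel at $y$ can become unsettled only when its label drops from some value $\ell$ with $0<\ell\le R$. If $D$ is the value of $D_h(y)$ after that drop, this requires $a<D\le a+\ell/2$. So each drop matters only for an interval of values of $a$ of length at most $\ell/2$. The label drops from each value at most once, so these intervals have total length at most $2R/3\le11\sigma\delta$.

The expected number of periods of a channel is therefore at most $1+11/\varepsilon\le12/\varepsilon$. By (4) and Lemma 6, some value of $a$ gives
$$\Phi\le z_h+\frac{12}{\varepsilon}\cdot\frac{200Hz_h}{B}\le(1+\varepsilon)z_h .\qquad\square$$

**Lemma 9.** *Let $J=\lceil800kB/\varepsilon\rceil$ and $K\ge1+(H+1)J$. If the stations are $\sigma$-good, then all but at most $(1+\varepsilon)^2z$ points are within $16(1+\varepsilon)\sigma\delta$ of their centers in $P_K$.*

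*Proof.* Suppose the lowest long ancestor of a point $x$ is open. On the path from $x$ to its lowest open ancestor, all nodes except possibly the last have label at most $R$. By Property 2, the distance from $x$ to its center is at most
$$\tfrac32\left(R+R/4+R/16+\cdots\right)=2R\le16(1+\varepsilon)\sigma\delta .$$
It remains to count the points that have a closed long ancestor.

If no long node is closed, we are done. Otherwise let $h$ be the largest rank of a closed long node. The first $J$ nodes of each rank are open, so there are more than $J$ long nodes of rank $h$. By Lemma 8,
$$J2^h\le2z_h=2z+400kB2^h .$$
Since $J\ge400kB+400kB/\varepsilon$, this gives $200kB2^h\le\varepsilon z$, that is, $z_h\le(1+\varepsilon)z$.

Now apply Lemma 8 to the topmost nodes among the long nodes of rank at most $h$. By Property 1, the number of points below a node is at most its size. So at most $(1+\varepsilon)z_h\le(1+\varepsilon)^2z$ points have a closed long ancestor. □

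We can now finish the proof. Note that $1+(H+1)J=O(\varepsilon^{-3}k\log^2n)$. For each time, $k$ and $z$, fix sets $Q_i$ that attain $\Delta_{k,z}$. Take $\delta=\Delta_{k,z}$, or let $\delta$ tend to $0$ if $\Delta_{k,z}=0$.

For the deterministic algorithm, apply Lemmas 3 and 9 with $\sigma=27/2$.

For the randomized algorithm, it is enough to treat $H\le k\le n$ and $z\le n$, since $\Delta_{k,z}$ is nonincreasing in $k$. Apply Lemmas 4 and 9 with $\sigma=1$. A union bound over at most $2n^3$ benchmarks gives a failure probability of at most $2n^3(H+2)^2n^{-10}\le1/n$.

Dividing $\varepsilon$ by an absolute constant proves the Outliers Theorem.

## 4 Proof of the All-Norms Theorem

### 4.1 From Outliers to Norms

Let $\gamma$ be the distance factor in Theorem 2, and let $S$ be any set of at most $k$ centers. They need not be input points. Let $v_x=d(x,S)$, and let $u_x$ be the distance from $x$ to its center in $P_K$.

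If exactly $z$ points have $v_x>\rho$, then $\Delta_{k,z}\le2\rho$. So for every $\rho>0$,
$$|\{x:u_x>2\gamma\rho\}|\le(1+\varepsilon)\,|\{x:v_x>\rho\}| .$$
The sum of the $j$ largest entries of a nonnegative vector $w$ is
$$\mathrm{Top}_j(w)=\int_0^\infty\min\bigl(j,|\{x:w_x>\rho\}|\bigr)\,d\rho .$$
Hence $\mathrm{Top}_j(u)\le2\gamma(1+\varepsilon)\,\mathrm{Top}_j(v)$ for all $j$.

By Fan's dominance principle [2, Chapter IV], an inequality between two vectors that holds for all the norms $\mathrm{Top}_j$ holds for every monotone symmetric norm. Dividing $\varepsilon$ by an absolute constant once more proves the theorem.

### 4.2 Suppliers

In the supplier setting of [5], centers must be chosen from a known set of suppliers. Following [5], we move each customer $x$ to its nearest supplier $s(x)$ and run the algorithm on the moved points. All centers are then suppliers. A supplier may serve several clusters, and is counted once for each.

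For any set $S$ of suppliers, $d(x,s(x))\le d(x,S)$, and so $d(s(x),S)\le2d(x,S)$. A ratio $\alpha$ for the moved points therefore gives ratio $1+2\alpha$ for the customers.

**Corollary 1.** *Theorem 3 holds in the supplier setting, with ratios $865+\varepsilon$ and $65+\varepsilon$.*

### 4.3 One Logarithm Is Necessary

Lower bounds of the following kind are standard in simultaneous optimization. We include one for comparison with Theorem 3.

Fix a ratio $\alpha\ge1$, an integer $b>12\alpha$ and an even $k$. Place $b^{2j}$ points at position $b^{-j}$ for $j=1,\dots,J$, and take $k/2$ distant translates of this set. We can have $J=\Omega(\log(n/k))$ with at most $n$ points.

Fix $j$, and consider the norm $\mathrm{Top}_i$ with $i=(k/2)b^{2j}$. Centers at $0$ and $b^{-j}$ in every translate give cost at most $(3k/2)b^{j-1}$. If at least $k/4$ translates have no center within $b^{-j}/2$ of position $b^{-j}$, the cost is at least $kb^j/8$, which is more than $\alpha$ times as large. These intervals are disjoint for different $j$. So ratio $\alpha$ in all norms requires at least $kJ/4$ centers.

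## 5 Proof of the Separation Theorem

Suppose that an algorithm with parameters $\alpha$ and $\beta$ exists. We present it with many regions, and send heavier and heavier batches of points to a shrinking random set of them. The coarse levels cannot prepare for all regions. In the last surviving region, they are forced to keep different batches at the same location apart. A finer level then needs too many clusters.

### 5.1 The Input

Let
$$q=16\beta,\qquad L=6\beta,\qquad N=q^L,\qquad s_i=N2^i,\qquad k_0=3N^22^N .$$
Then $\log\log k_0=O(\beta\log\beta)$.

There are $N$ *regions*, each with $N$ *cells*. Each cell of region $i$ has $s_i$ *sites*. Site $l$ of cell $j$ of region $i$ lies at
$$i\Gamma+j+l\,\Gamma^{-i}.$$
Let $V$ be the total number of sites, let $\alpha'=2(L+1)\alpha$, and fix an integer $W\ge2$ with
$$W>3(4\alpha'N)^p\,V\beta k_0 .$$
The number $\Gamma$ is chosen last, and is sufficiently large. Asymptotic notation below refers to $\Gamma\to\infty$ with everything else fixed.

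Let $A_0$ be the set of all regions. For $t=1,\dots,L$, let $A_t$ be a uniformly random subset of $A_{t-1}$ of size $|A_{t-1}|/q$. Then $A_L$ consists of a single region $i^*$.

The input consists of batches $0,1,\dots,L$. Batch $t$ puts $W^t$ points on every site of every region in $A_t$. The algorithm is given the same bound $n$ on all these inputs.

### 5.2 What the Algorithm Must Separate

For $1\le t\le L$, let $k_t=2N|A_t|$. With $k_t$ centers we can serve each cell of the regions in $A_t$, and each other region, by a center of its own. The other regions contain at most $2VW^{t-1}$ points in total. So at the end of the input,
$$\mathrm{OPT}_{k_t}^{\,p}\le2VN^pW^{t-1}+o(1)\le3VN^pW^{t-1}.\tag{5}$$

Let $k_*=3Ns_{i^*}$, so that $k_t\le k_*\le k_0$. Regions $1,\dots,i^*$ have fewer than $2Ns_{i^*}$ sites, and the other regions have at most $Ns_{i^*}$ cells. Placing a center on each of these sites and in each of these cells gives
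$$\mathrm{OPT}_{k_*}=O(\Gamma^{-i^*-1}).\tag{6}$$

Call a run *successful* if the final cost of $P_{\beta k}$ is at most $\alpha'\mathrm{OPT}_k$ for all $k\in\{k_1,\dots,k_L,k_*\}$. By Markov's inequality, this has probability at least $1/2$.

Just after batch $t$, choose at each site that received it a largest set of points of that batch that share a cluster of $P_{\beta k_0}$. Call this set a *core* of batch $t$. It has at least $W^t/(\beta k_0)$ points. By Definition 1, it stays within one cluster at every level up to $\beta k_0$.

**Lemma 10.** *At the end of a successful run, the following hold for $1\le t\le L$.*

- *(i) No cluster of $P_{\beta k_t}$ meets two regions.*
- *(ii) No cluster of $P_{\beta k_t}$ contains cores of batches $t$ or later from two different cells.*
- *(iii) No cluster of $P_{\beta k_*}$ meets two sites of region $i^*$.*

*Proof.* A violation of (i) costs $\Omega(\Gamma)$, while the bound in (5) does not depend on $\Gamma$.

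Sites in different cells are at least $1/2$ apart. In a violation of (ii), one of the two cores is therefore at distance at least $1/4$ from the center. The $p$th power of the cost is then at least $4^{-p}W^t/(\beta k_0)$. By the choice of $W$, this exceeds $(\alpha')^p$ times the bound in (5).

A violation of (iii) costs at least $\Gamma^{-i^*}/2$, which by (6) exceeds $\alpha'\mathrm{OPT}_{k_*}$. □

### 5.3 Counting the Clusters

Let $X_t$ be the number of clusters of $P_{\beta k_t}$, just after batch $t-1$, that lie entirely in region $i^*$. Given $A_0,\dots,A_{t-1}$ and the coins of the algorithm, this partition is determined and $i^*$ is uniform in $A_{t-1}$. Hence
$$E[X_t]\le\beta k_t/|A_{t-1}|=N/8 .$$
By Markov's inequality, $\sum_tX_t<NL/2$ with probability at least $3/4$. Fix a run in which this holds and which is also successful.

Clusters are never split. So by (i), every cluster of $P_{\beta k_t}$ that met region $i^*$ just after batch $t-1$ lay entirely in that region. It follows that the points of batch $t-1$ in region $i^*$ lie in at most $X_t$ clusters of the final $P_{\beta k_t}$.

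For a cell $j$ of region $i^*$, call the pair $(j,t)$ *saved* if one of these clusters contains a core of batch $t$ or later from cell $j$. By (ii), at most $X_t$ pairs are saved for each $t$. So more than $NL/2$ pairs are not saved.

Suppose $(j,t)$ is not saved. At every site of cell $j$, the partition $P_{\beta k_t}$ separates the core of batch $t-1$ from all later cores at that site. So does its refinement $P_{\beta k_*}$. Each site of cell $j$ therefore meets at least as many clusters of $P_{\beta k_*}$ as there are values of $t$ with $(j,t)$ not saved.

By (iii), different sites of region $i^*$ meet different clusters. Hence $P_{\beta k_*}$ has more than
$$s_{i^*}NL/2=3\beta Ns_{i^*}=\beta k_*$$
clusters. This contradiction proves the Separation Theorem.

## 6 Conclusions and Open Questions

One online hierarchy is competitive for every number of clusters, every number of outliers and every monotone symmetric norm, provided it may use a polylogarithmic factor of extra clusters. No constant factor suffices for any $\ell_p$ objective with $p<\infty$.

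Our bounds on this factor do not match. For all norms at once, and $k\le\sqrt n$, it lies between $\Omega(\log n)$ and $O(\log^2n)$. For $k$-median alone the gap is wider, since the lower bound is only $\Omega(\log\log k/\log\log\log k)$. Do $k\,\mathrm{polylog}\,k$ clusters suffice in that case, independently of $n$?

We have not optimized the competitive ratios, and we do not know whether they can be brought down to the ratio $8$ of tree-doubling. Finally, our algorithms store all points. Can the first $K$ levels of such a hierarchy be maintained in space $K\,\mathrm{polylog}\,n$?

## References

1. A. Arutyunova and H. Röglin. The price of hierarchical clustering. *Algorithmica*, 87(10):1420–1452, 2025.
2. R. Bhatia. *Matrix Analysis*. Springer, 1997.
3. M. Charikar, C. Chekuri, T. Feder and R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM Journal on Computing*, 33(6):1417–1440, 2004.
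4. M. Charikar and R. Panigrahy. Clustering to minimize the sum of cluster diameters. In *Proceedings of STOC*, 2001.
5. A. Das and C. Kenyon-Mathieu. On hierarchical diameter-clustering and the supplier problem. *Theory of Computing Systems*, 45, 2009.
6. S. Dasgupta and P. Long. Performance guarantees for hierarchical clustering. *Journal of Computer and System Sciences*, 70(4):555–569, 2005.
7. H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard and O. Svensson. Consistent $k$-clustering for general metrics. In *Proceedings of SODA*, 2021.
8. D. Fotakis. Incremental algorithms for facility location and $k$-median. *Theoretical Computer Science*, 361, 2006.
9. D. Golovin, A. Gupta, A. Kumar and K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. In *Proceedings of FSTTCS*, 2008.
10. S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 35(5), 2006.
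11. D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17, 2016.
12. K. C. Knowlton. A fast storage allocator. *Communications of the ACM*, 8(10), 1965.
13. A. Kumar and J. Kleinberg. Fairness measures for resource allocation. *SIAM Journal on Computing*, 36(3), 2006.
14. G. Lin, C. Nagarajan, R. Rajaraman and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. In *Proceedings of SODA*, pages 1147–1156, 2006.
15. R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3):816–832, 2003.
16. A. Meyerson. Online facility location. In *Proceedings of FOCS*, 2001.
17. C. G. Plaxton. Approximation algorithms for hierarchical location problems. *Journal of Computer and System Sciences*, 72(3), 2006.
18. M. Schmidt and C. Sohler. Fully dynamic hierarchical diameter $k$-clustering and $k$-center. arXiv:1908.02645, 2019.
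19. T. Zhang, R. Ramakrishnan and M. Livny. BIRCH: an efficient data clustering method for very large databases. In *Proceedings of SIGMOD*, 1996.
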